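\documentclass[12pt, a4paper]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\Fm}{\mathbb{F}_m}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\roce}{\tilde{R}_{m,n}}
\newcommand{\rocl}{\hat{R}_{m,n}}
\newcommand{\lest}{\hat\varphi_n}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\toP}{\to_{\mathrm{p}}}
\newcommand{\op}{o_{\mathrm{p}}}
\newcommand{\Op}{O_{\mathrm{p}}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{An elementary proof of the asymptotic equivalence of the log-concave and the empirical ROC curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{rufibach_11} that the ROC curve computed from two log-concave density estimates is uniformly within $\op(n^{-1/2})$ of the empirical ROC curve. The proof rests on one deterministic inequality between consecutive knots of the density estimate, obtained by an integration by parts. We use it twice, first to see that the knots become dense and then to get the equivalence. No asymptotic result on log-concave estimation or on quantile processes is quoted, and the only limit theorem needed is Donsker's. The original conditions of H\"older smoothness, curvature bounded from below and compact support are replaced by boundedness and strict concavity of the log-densities on the range of interest.
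\end{abstract}

\section{Introduction} \label{intro}
Consider a diagnostic test whose outcome has a continuous distribution function (CDF) $F$ among controls and $G$ among cases. Its receiver operating characteristic (ROC) curve
\[
    R(t; F, G) \ = \ 1 - G(F^{-1}(1-t)), \qquad t \in (0,1),
\]
gives the true positive fraction attained at false positive fraction $t$. From i.i.d.\ samples $X_1, \ldots, X_m \sim F$ and $Y_1, \ldots, Y_n \sim G$ with empirical CDFs $\Fm$ and $\Gn$ one obtains the step function $\roce(t) = R(t; \Fm, \Gn)$, where $\Fm^{-1}(s) = \min\{x : \Fm(x) \ge s\}$. \citet{rufibach_11} proposed a smooth alternative $\rocl$ built from log-concave maximum likelihood estimates. Theorem~4.1 of that paper says that the two curves differ by $\op(n^{-1/2})$, so that the limit theory of \citet{hsieh_96} for $\roce$ is available for $\rocl$.

The original proof relies on the corresponding one-sample result of \citet[Theorem 4.4]{duembgen_09}, and most of the work lies there. These authors first derive a uniform rate of convergence for the estimated log-density. This takes an inequality for concave functions, the construction of piecewise linear ``caricatures'' of the estimation error, and a bound for the empirical process indexed by such functions. The rate is converted into a bound on the gaps between knots and combined with the modulus of continuity of \citet{stute_82}. To pass to ROC curves, \citet{rufibach_11} then invokes the Bahadur--Kiefer theorem, a bound on the density estimate, and the functional delta method for quantiles. We know of no other proof. The one below uses none of these results.

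Our tool is an inequality of the type introduced by \citet{marshall_70} for decreasing densities. The closest earlier results are those of \citet[Lemma 1]{duembgen_07} for convex densities and \citet[Lemma 2]{kim_18} for the log-concave estimate. From them we take the idea of applying the characterization of the estimate between a knot and a point where the true and the estimated density cross. \citet{kim_18} consider true densities $e^{\alpha x} h(x)$ with $h$ concave, and bound the maximal error of the estimated CDF by a multiple of that of the empirical CDF. Our version holds for every log-concave density and involves only the \emph{increments} of the empirical process between two knots. For this reason it suffices to know that the gaps between knots tend to zero, at whatever speed.

Sections~\ref{logcon} and~\ref{newROC} define the estimates and list the facts we quote. The theorem is stated in Section~\ref{main}, and Section~\ref{conclusions} concludes. The appendix contains the complete proof, with the one-sample part in Section~\ref{appA} and the passage to ROC curves in Section~\ref{appB}.

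\section{Log-concave density estimation} \label{logcon}
Let $p = \exp \varphi$ be a probability density with CDF $P$, where $\varphi : \R \to [-\infty, \infty)$ is concave. Such a density is bounded and its tails decay at least exponentially. Let $V_1, \ldots, V_n$, $n \ge 2$, be an i.i.d.\ sample from $p$ with empirical CDF $\Pn$. We work on the event of probability one that the observations are distinct and lie in the interior of the interval $\{p > 0\}$. In particular, $\varphi$ is Lipschitz on the range $[V_{(1)}, V_{(n)}]$ of the sample.

The estimate $\hat p_n = \exp \lest$ maximizes the likelihood over all log-concave densities, and $\hat P_n$ denotes its CDF. The maximizer exists and is unique. On $[V_{(1)}, V_{(n)}]$ the function $\lest$ is continuous and linear between neighboring observations, and elsewhere it equals $-\infty$ \citep[Theorem 2.1]{duembgen_09}. Its \emph{knots} are $V_{(1)}$, $V_{(n)}$ and the observations at which the slope changes.

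Write $\|\cdot\|$ for the supremum norm on $\R$ and
\[
    \omega_n(\varepsilon) \ = \ \sup_{|x-y| \le \varepsilon} \bigl| (\Pn - P)(x) - (\Pn - P)(y) \bigr|.
\]
By Donsker's theorem \citep[Theorem 19.3]{vaart_98}, $\sqrt n (\Pn - P)$ converges weakly in the supremum norm to $\mathbb{B} \circ P$ for a Brownian bridge $\mathbb{B}$. The limit has uniformly continuous paths, so
\begin{equation} \label{eq: donsker}
    \|\Pn - P\| = \Op(n^{-1/2}), \qquad \omega_n(\varepsilon_n) = \op(n^{-1/2}) \quad \text{whenever } \varepsilon_n \toP 0.
\end{equation}
Here $\varepsilon_n$ may depend on the data, because $\omega_n$ is monotone.

\section{The ROC curve estimator} \label{newROC}
Let $\hat F_m$ and $\hat G_n$ be the log-concave CDF estimates for the controls and the cases. The estimator of \citet{rufibach_11} is
\[
    \rocl(t) \ = \ 1 - \hat G_n(\hat F_m^{-1}(1-t)), \qquad t \in (0,1).
\]
As $\hat F_m$ increases continuously and strictly from $0$ to $1$ on $[X_{(1)}, X_{(m)}]$, the threshold $\hat F_m^{-1}(1-t)$ is well defined and lies in this interval.

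\section{Main result} \label{main}
\begin{theorem} \label{theo: main}
Let $F$ and $G$ have log-concave densities $f = \exp \varphi$ and $g = \exp \gamma$, and let $A < B$ be real numbers. Assume that
\begin{itemize}
\item[S1] $\varphi$ is bounded and strictly concave on $[A,B] \cap \{f > 0\}$,
\item[S2] $\gamma$ is bounded and strictly concave on $[A,B] \cap \{g > 0\}$,
\item[S3] $m = m(n)$ is such that $n/m$ is bounded.
\end{itemize}
Fix $\delta > 0$ and put $J = [F(A+\delta), F(B-\delta)]$. Then, as $n \to \infty$,
\[
    \sqrt n \sup_{t \in (0,1):\ 1-t \in J} \bigl| \rocl(t) - \roce(t) \bigr| \ \toP \ 0.
\]
\end{theorem}

A supremum over the empty set is taken to be zero. Theorem~\ref{theo: main} contains Theorem~4.1 of \citet{rufibach_11}, whose conditions are the following.
\begin{itemize}
\item[C1] $\{f > 0\} = [0,1]$, while the support $I_G$ of $G$ may be unbounded.
\item[C2] $f$ and $g$ are log-concave. For some $\beta \in (1,2]$, $\varphi'$ is H\"older continuous with exponent $\beta - 1$ on $[0,1]$, and so is $\gamma'$ on $[A,B] \subset I_G$.
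\item[C3] There are $C_F, C_G > 0$ with $\varphi'(x) - \varphi'(y) \ge C_F (y-x)$ for $x < y$ in $[0,1]$ and $\gamma'(x) - \gamma'(y) \ge C_G (y-x)$ for $x < y$ in $[A,B]$.
\item[C4] $n/m \to \lambda \in (0, \infty)$.
\end{itemize}
Indeed, C1 and C2 give the boundedness in S1 and S2, C3 gives the strict concavity, and C4 gives S3.

We have corrected two misprints in the original statement. There, C3 has $x-y$ on the right-hand sides, which makes it true for every concave function. The sign above is that of \citet[Theorem 4.3]{duembgen_09}, where the condition comes from. Also, the supremum is printed over $t \in J$, whereas the original proof treats quantile levels in $J$, and the level belonging to $t$ is $1-t$. We show at the end of Section~\ref{appB} that the statement is false if either correction is omitted.

\section{Conclusions} \label{conclusions}
The equivalence of $\rocl$ and $\roce$ does not depend on how fast the density estimates converge. Between two knots, the distance of $\hat P_n$ from $\Pn$ is controlled by the oscillation of $\Pn - P$, and strict concavity forces the knots to become dense. This also widens the scope of the theorem. For instance, normal and logistic controls are excluded by C1 but satisfy S1 on every interval $[A,B]$.

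\citet[Section 5]{duembgen_09} conjectured that $\hat P_n$ and $\Pn$ are asymptotically equivalent on any interval where $\varphi'$ is strictly decreasing. Theorem~\ref{theo: Fhat} below confirms this for compact subsets of the interior of such an interval. Under their stronger assumptions these authors obtain an explicit rate for $\hat P_n - \Pn$. Our argument gives no such rate, and none is needed for the ROC theorem.

\section*{Appendix}
\appendix

\section{Additional details on log-concave density estimation} \label{appA}
We use the notation of Section~\ref{logcon} and set
\[
    D \ = \ \hat P_n - \Pn, \qquad H(x) \ = \ \int_{-\infty}^x D(y) \dd y \ = \ \int (x-y)^+ \dd D(y).
\]
Note that $D$ vanishes outside $[V_{(1)}, V_{(n)}]$. We begin with the first-order conditions for the maximum of the likelihood. They are due to \citet[Theorem 2.4 and Corollary 2.5]{duembgen_09}, whose short argument we include.

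\begin{lemma} \label{lem: char}
We have $H \le 0$ on $\R$. At every knot $x$, $H(x) = 0$ and $|D(x)| \le 1/n$.
\end{lemma}

\begin{proof}
Let $\Delta$ be a continuous function such that $\lest + \tau \Delta$ is concave for small $\tau > 0$. Comparing the likelihood of $\hat p_n$ with that of the density proportional to $\hat p_n e^{\tau \Delta}$ gives $\tau \int \Delta \dd \Pn \le \log \int e^{\tau \Delta} \dd \hat P_n$. Divide by $\tau$ and let $\tau \downarrow 0$ to get $\int \Delta \dd D \ge 0$. The choice $\Delta(y) = -(x-y)^+$ is always allowed, so $H(x) \le 0$. If $x$ is a knot, $-\Delta$ is allowed too, so $H(x) = 0$. Then $x$ maximizes $H$, and the one-sided derivatives satisfy $D(x-) \ge 0 \ge D(x) = D(x-) - 1/n$.
\end{proof}

The next inequality is the heart of the proof.

\begin{lemma} \label{lem: key}
Let $a < b$ be consecutive knots and $\Lambda = \max_{[a,b]} \varphi - \min_{[a,b]} \varphi$. Then
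\[
    \sup_{[a,b]} |D| \ \le \ (2\Lambda + 5) \bigl( \omega_n(b-a) + 1/n \bigr).
\]
\end{lemma}

\begin{proof}
Put $\eta = \omega_n(b-a) + 1/n$ and $w = \hat p_n - p$. The function $D + (\Pn - P)$ is a primitive of $w$, and $|D| \le 1/n$ at $a$ and $b$. Hence
\begin{equation} \label{eq: primitive}
    \Bigl| D(x) - \int_a^x w \Bigr| \le \eta \quad \text{and} \quad \Bigl| D(x) + \int_x^b w \Bigr| \le \eta \qquad \text{for } x \in [a,b].
\end{equation}
Using the first bound for $D$ and the second for $-D$, we get $|D(x)| \le \eta + \int_a^b w^+$. It remains to show that $\int_a^b w^+ \le 2(\Lambda + 2)\eta$.

On $[a,b]$ the function $\lest$ is linear, with slope $\sigma$ say, so $\psi = \lest - \varphi$ is convex. Let $[c,d] = \{x \in [a,b] : \psi(x) \le 0\}$. If this set is empty, let $c = d$ be a minimizer of $\psi$. Then $\psi$ is positive and non-increasing on $(a,c)$, positive and non-decreasing on $(d,b)$, and
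\[
    \int_a^b w^+ \ = \ \int_a^c w + \int_d^b w.
\]

Suppose $a < c$. Almost everywhere on $(a,c)$ we have $\varphi' \ge \sigma$. This gives both $w' = \sigma \hat p_n - \varphi' p \le \sigma w$ and $\sigma (x-a) \le \varphi(x) - \varphi(a) \le \Lambda$. As $w > 0$ there, $(x-a) w'(x) \le \Lambda w(x)$. Write $c - a = 2(c-x) + (2x - a - c)$ and integrate the second term by parts:
\begin{align*}
    (c-a) \int_a^c w \ &= \ 2 \int_a^c (c-x) w(x) \dd x + \int_a^c (c-x)(x-a) w'(x) \dd x \\
    &\le \ (\Lambda + 2) \int_a^c (c-x) w(x) \dd x.
\end{align*}
By Fubini's theorem, \eqref{eq: primitive} and Lemma~\ref{lem: char},
\[
    \int_a^c (c-x) w(x) \dd x \ = \ \int_a^c \Bigl( \int_a^x w \Bigr) \dd x \ \le \ (c-a)\eta + H(c) - H(a) \ \le \ (c-a)\eta.
\]
Thus $\int_a^c w \le (\Lambda + 2)\eta$.

The case of $(d,b)$ is the mirror image. There $\varphi' \le \sigma$, hence $-(b-x) w'(x) \le \Lambda w(x)$, and the same two steps give
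\begin{align*}
    (b-d) \int_d^b w \ &\le \ (\Lambda + 2) \int_d^b \Bigl( \int_x^b w \Bigr) \dd x \\
    &\le \ (\Lambda + 2) \bigl( (b-d)\eta + H(d) - H(b) \bigr).
\end{align*}
Since $H(d) \le 0 = H(b)$, also $\int_d^b w \le (\Lambda + 2)\eta$.
\end{proof}

\begin{theorem} \label{theo: Fhat}
For every log-concave density $p$ we have $\|\hat P_n - P\| \toP 0$. If $\varphi$ is bounded and strictly concave on $T = [A,B] \cap \{p > 0\}$, then for every $\delta > 0$
\[
    \sup_{[A+\delta, B-\delta]} |\hat P_n - \Pn| \ = \ \op(n^{-1/2}).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: consistency.} By concavity, $\Lambda \le \sup \varphi - \min_i \varphi(V_i)$ for every pair of consecutive knots. This bound is $\Op(\log n)$, because
\[
    \Pr \Bigl( \min_i p(V_i) \le n^{-4} \Bigr) \ \le \ n \int_{\{p \le n^{-4}\}} p \ \le \ n^{-1} \int \sqrt p \ \to \ 0.
\]
As $\omega_n \le 2 \|\Pn - P\|$, Lemma~\ref{lem: key} and \eqref{eq: donsker} give $\|D\| = \Op(n^{-1/2} \log n)$. Hence $\|\hat P_n - P\| \toP 0$.

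\emph{Step 2: the knots become dense in $T$.} Fix a nonempty open interval $I \subset T$ and cut it into three consecutive pieces $I_1, I_2, I_3$ of equal length $h$. Let $\pi_j = \int_{I_j} p$ and $\hat\pi_j = \int_{I_j} \hat p_n$. By strict concavity, $p(x+h)/p(x)$ is strictly decreasing on $I_1 \cup I_2$. If $r$ is its value at the common endpoint of $I_1$ and $I_2$, then $\pi_2 > r \pi_1$ and $\pi_3 < r \pi_2$, so $\pi_2^2 > \pi_1 \pi_3$. On the other hand, if $I$ contains no knot, then $\hat p_n$ is log-linear or zero on $I$, so $\hat\pi_2^2 = \hat\pi_1 \hat\pi_3$. Since $\hat\pi_j \toP \pi_j$ by Step~1, $I$ contains a knot with probability tending to one.

Let $\varepsilon_n$ be the largest length of an open subinterval of $T$ without knots. Applying the above to the cells of an arbitrarily fine finite partition of $T$ shows that $\varepsilon_n \toP 0$.

\emph{Step 3: equivalence.} Suppose that $\varepsilon_n < \delta$, and let $x \in [A+\delta, B-\delta]$ with $D(x) \ne 0$. Then $x \in [a,b] \subset \{p > 0\}$ for consecutive knots $a < b$. We have $a > A$, since otherwise $(A,x)$ would be a subinterval of $T$ of length at least $\delta$ without knots. Likewise $b < B$. So $[a,b] \subset T$ and $b - a \le \varepsilon_n$, and Lemma~\ref{lem: key} yields
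\[
    |D(x)| \ \le \ \Bigl( 4 \sup_T |\varphi| + 5 \Bigr) \bigl( \omega_n(\varepsilon_n) + 1/n \bigr).
\]
The right-hand side does not depend on $x$ and is $\op(n^{-1/2})$ by \eqref{eq: donsker}.
\end{proof}

\section{Proof of Theorem~\ref{theo: main}} \label{appB}
We may assume that $J \cap (0,1)$ is not empty. For $s = 1-t$ in this set, let $q = \Fm^{-1}(s)$ and $\hat q = \hat F_m^{-1}(s)$. All statements below hold uniformly in $s$. By S3, $m \to \infty$ and every $\op(m^{-1/2})$ term is $\op(n^{-1/2})$. Both $q$ and $\hat q$ lie in $[X_{(1)}, X_{(m)}] \subset \{f > 0\}$, and
\begin{equation} \label{eq: levels}
    \hat F_m(\hat q) = s, \qquad |\Fm(q) - s| \le 1/m.
\end{equation}
Since $\hat F_m$ and $\Fm$ are uniformly consistent, $F(\hat q)$ and $F(q)$ both equal $s + \op(1)$.

It follows that $q$ and $\hat q$ lie in $K = [A + \delta/2, B - \delta/2]$ with probability tending to one. Indeed, if $F(A + \delta/2) = 0$, then $X_{(1)} > A + \delta/2$. Otherwise $F(A + \delta/2) < F(A + \delta) \le s$, because $F$ is strictly increasing on $\{0 < F < 1\}$. The right endpoint is treated in the same way.

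By S1, $f$ is bounded away from zero on the interval $K \cap \{f > 0\}$. So for some constant $C$, with probability tending to one,
\begin{equation} \label{eq: invert}
    |\hat q - q| \ \le \ C \, |F(\hat q) - F(q)|.
\end{equation}
In particular $\hat q - q = \op(1)$. Using \eqref{eq: donsker}, then \eqref{eq: levels}, and then Theorem~\ref{theo: Fhat} with $\delta/2$ in place of $\delta$, we obtain
\begin{align*}
    F(\hat q) - F(q) \ &= \ \Fm(\hat q) - \Fm(q) + \op(n^{-1/2}) \\
    &= \ (\Fm - \hat F_m)(\hat q) + \op(n^{-1/2}) \ = \ \op(n^{-1/2}).
\end{align*}
Now \eqref{eq: invert} gives $\hat q - q = \op(n^{-1/2})$. As $g$ is bounded, $G(q) - G(\hat q) = \op(n^{-1/2})$, and by \eqref{eq: donsker} the same is true of $\Gn(q) - \Gn(\hat q)$. Therefore
\begin{equation} \label{eq: reduction}
    \rocl(t) - \roce(t) \ = \ \Gn(q) - \hat G_n(\hat q) \ = \ (\Gn - \hat G_n)(\hat q) + \op(n^{-1/2}).
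\end{equation}
By S2 and Theorem~\ref{theo: Fhat}, $\sup_K |\Gn - \hat G_n| = \op(n^{-1/2})$. This completes the proof. \hfill $\Box$

\paragraph{Comments on the assumptions of Theorem~\ref{theo: main}.}
The following example is not part of the proof. It shows that both corrections made in Section~\ref{main} are necessary. Let $m = n$, and let $f$ and $g$ be the densities on $[0,1]$ with
\[
    f(x) \propto \exp\bigl( -(x - 1/2)^2 \bigr), \qquad g(x) \propto \exp\bigl( -((x - 1/2)^+)^2 \bigr).
\]
Then C1, C2 and C4 hold, $1 - F(x) = F(1-x)$, and $g$ is constant on $[0, 1/2]$. Consider the assertion
\begin{equation} \label{eq: false}
    \sqrt n \sup_{1-t \in [F(\delta), F(1/2 - \delta)]} \bigl( \rocl(t) - \roce(t) \bigr) \ \toP \ 0 \qquad \text{for all } \delta \in (0, 1/8).
\end{equation}
With the printed sign in C3 and the range $1-t \in J$, the theorem would give \eqref{eq: false} for $[A,B] = [0, 1/2]$. With the printed range $t \in J$ and either sign in C3, it would give \eqref{eq: false} for $[A,B] = [1/2, 1]$.

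Suppose that \eqref{eq: false} holds. Let $D = \hat G_n - \Gn$, with negative part $D^-$. Equation \eqref{eq: reduction} was derived without S2, and with probability tending to one the thresholds $\hat q$ cover $[2\delta, 1/2 - 2\delta]$. So $D^- = \op(n^{-1/2})$ uniformly on that interval. Lemma~\ref{lem: key} gives $\|D\| = \Op(n^{-1/2})$, and $\delta$ is arbitrary, so $\int_0^{1/2} D^- = \op(n^{-1/2})$. Lemma~\ref{lem: char} gives $\int_0^{1/2} D \le 0$, whence $\int_0^{1/2} |D| = \op(n^{-1/2})$.

Take nonzero smooth functions $\chi_1, \chi_2, \chi_3 \ge 0$ with supports in disjoint closed subintervals of $(0, 1/2)$, ordered from left to right. With $\hat g_n$ the density of $\hat G_n$, the three variables
\[
    \sqrt n \int \chi_j \, (\hat g_n - g) \ = \ \sqrt n \int \chi_j \dd (\Gn - G) - \sqrt n \int \chi_j' \, D
\]
converge jointly to a nondegenerate normal vector, by the central limit theorem. So their signs are $+, -, +$ with positive limiting probability. This is impossible, because $g$ is constant on $[0, 1/2]$ and $\hat g_n$ is unimodal. Hence \eqref{eq: false} is false.

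\end{document}
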